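# Approximate sensitivity analysis of all arcs in almost linear time for uncapacitated flows with power-type convex costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The characteristic curve of an arc gives the increase in the optimal cost of a convex cost flow problem when the flow on that arc is prescribed. We consider networks with $m$ arcs, no bounds on the flows, and polynomially bounded costs whose growth around the optimal flow lies between two fixed powers greater than one. For fixed $\varepsilon,\delta>0$, we give a randomized algorithm that approximates the curves of all arcs, over any fixed polynomial range, within a factor $1\pm\varepsilon$ in total time $O(m^{1+\delta})$. Thus the effect of removing, restricting or tolling each single arc can be estimated in almost the time needed to solve the problem once.

## 1. Introduction

Let $G=(V,A)$ be a connected network with $n$ nodes, $m$ arcs and a convex cost $C_a$ on each arc. Let $\bar x$ be a cheapest flow meeting given supplies and demands. For an arc $a$, let $c_a(y)$ be the increase in the optimal cost when the flow on $a$ is forced to equal $\bar x_a+y$. We call $c_a$ the *characteristic curve* of $a$. Removing the arc costs $c_a(-\bar x_a)$. If $C_a(x)$ is replaced by $C_a(x)-hx$, then $\bar x$ misses the new optimum by $c_a^*(h)=\max_y\,(hy-c_a(y))$. We study the problem of finding these curves for all arcs at once.

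Shier and Witzgall [14] computed the tolerances of all arcs with respect to an optimal basis of a linear problem. Sokkalingam and Sharma [15] determined, for convex costs and in $O(n^3)$ time, exactly which perturbations of each arc leave $\bar x$ optimal. Their result amounts to finding the two slopes of every $c_a$ at zero. For smooth costs without active bounds both slopes vanish, and all the information lies in the rest of the curve. Rockafellar [13] and Klimm and Warode [11] describe methods for tracing one parametric curve.

For quadratic costs, the random projection of Spielman and Srivastava [16], applied to the cycle space, approximates all curves in nearly linear time. For undirected maximum flow, Ausiello et al. [3] find the effect of deleting each arc with $O(n)$ flow computations. These methods rely on linearity and on cut trees, respectively. For other costs, even $|x|^3$, the best approach we know on sparse networks solves a new problem for every arc. This takes $m^{2+o(1)}$ time with the algorithms of [5, 6].

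We show that, for fixed $\varepsilon$ and $\delta$, time $O(m^{1+\delta})$ suffices to approximate all curves within a factor $1\pm\varepsilon$ on a polynomial range. Flows must be unrestricted in sign and size, and the costs must be *regular* in the sense of Section 2.1. Regular costs include $w_a|x|^{p_a}$ with polynomially bounded data and exponents in a fixed compact subset of $(1,\infty)$, as in the standard models of electrical, water and gas networks.

The proof has two parts. One part approximates the cost of sending flow between any two nodes. For a common exponent $p$, Kalman and Krauthgamer [10] asked for such a data structure. It does not by itself give the curves. On a cycle with costs $x^2$, sending one unit between adjacent nodes costs $1-1/n$, whereas $c_a(1)=n$, so a fixed relative error destroys the information. The other part handles arcs that lie in series in this way. It traps the difference between the answers for two such arcs between two locally computable numbers.

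Like [15], we save time by reoptimizing on regions that overlap little. We also use monotone comparison of minimizers [17], diffusion into sinks [8], multiplicative weights [2], Gomory–Hu splitting [9] with ball growing [12], and De Giorgi's device of cutting in a layer of small energy (see [7]).

Section 2 gives the background. Section 3 reduces the curves to costs between pairs of nodes. Section 4 computes those costs and ends with the main result, Theorem 4.8. Section 5 contains concluding remarks.

## 2. Notation and background

We use the following notation:

(i) $\nabla_e\phi=\phi(k)-\phi(l)$ for an arc $e=(k,l)$ and a potential $\phi:V\to\mathbb R$;

(ii) $\omega(U)=\sum_{v\in U}\omega(v)$ and $\langle\omega,\phi\rangle=\sum_v\omega(v)\phi(v)$ for weights $\omega\ge0$;

(iii) $\vee$ and $\wedge$ denote pointwise maximum and minimum;

(iv) an arc *touches* $U$ if it has an endpoint in $U$;

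(v) the *overlap* of a family of sets is the largest number of them containing one node;

(vi) $\rho=m^{\delta/10}$, where $0<\delta<1$.

The letter $C$ denotes constants, and $m$ is assumed large. "With high probability" means with probability $1-m^{-C}$ for any prescribed $C$.

### 2.1. Regular costs

We are given $\bar x$ and optimal node potentials $\pi$. The functions
$$D_e(y)=C_e(\bar x_e+y)-C_e(\bar x_e)-y\nabla_e\pi$$
are convex and nonnegative. We assume that they can be evaluated in constant time. Then
$$c_a(y)=\min\Big\{\sum_eD_e(f_e): f\text{ is a circulation},\ f_a=y\Big\}.$$
The *transfer cost* $R(s,t;F)$ is the minimum of the same sum over flows of value $F>0$ from $s$ to $t$.

The network is *regular* if there is a constant $\Lambda\ge2$ such that, for all $e$, $y$ and $\lambda\ge1$,
$$\Lambda^{-1}\lambda^{1+1/\Lambda}D_e(y)\le D_e(\pm\lambda y)\le\Lambda\lambda^{\Lambda}D_e(y),\qquad m^{-\Lambda}\le D_e(1)\le m^{\Lambda}.\tag{2.1}$$
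For $C_e=w|x|^p$ with $p>1$, the function $D_e(y)$ is within constant factors of $wy^2(|\bar x_e|+|y|)^{p-2}$ (cf. [1]). Such costs, and their sums, are therefore regular when the data are polynomially bounded. Linear terms may be added freely.

### 2.2. Energies

Let $\Phi_e$ be the convex conjugate of $D_e$. If $D_e(\pm\lambda y)\ge b\lambda D_e(y)$ for all $y$, then $\Phi_e(\pm bt)\le b\lambda\Phi_e(t)$ for all $t$, and likewise with both inequalities reversed. Hence, after enlarging $\Lambda$, the $\Phi_e$ also satisfy (2.1). Put $\alpha=1/\Lambda$ and
$$E(\phi)=\sum_e\Phi_e(\nabla_e\phi),\qquad S(\phi)=E(\phi)+E(-\phi).$$
We write $S_e$ for one term of $S$, and $S(\phi;U)$ for the sum over the arcs touching $U$. Convex duality [13] gives
$$R(s,t;F)=\max_\phi\,\big[F(\phi(s)-\phi(t))-E(\phi)\big],\qquad c_a^*(h)=\min_\phi\sum_e\Phi_e(\nabla_e\phi+h1_{e=a}).\tag{2.2}$$

**Property 2.1.** We have $E\le S\le(1+\Lambda)E$. The following hold arc by arc, for both $E$ and $S$, when $0<\tau\le1\le\lambda$.

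(a) $E(\phi\vee\psi)+E(\phi\wedge\psi)\le E(\phi)+E(\psi)$.

(b) $E(\lambda\phi)\le\Lambda\lambda^\Lambda E(\phi)$, $\;E(\tau\phi)\le\Lambda\tau^{1+\alpha}E(\phi)$, and $E((1+\tau)\phi)\le E(\phi)+\tau E(2\phi)$.

(c) $E(\phi+\psi)\le E(\phi)+C\tau S(\phi)+C\tau^{-\Lambda}S(\psi)$.

These follow from convexity and (2.1). For (c), write $\phi+\psi=(1-\tau)\phi+\tau(\phi+\psi/\tau)$. Part (c) says that adding a function of small energy changes a bounded energy only slightly.

### 2.3. Solving the subproblems

Each subproblem solved below minimizes an energy plus a linear function, with some potentials fixed or bounded. We make it piecewise linear. Interpolate $\Phi_e$ at $0$ and at the points $\pm(1+1/\rho)^j$ of absolute value between $m^{-C}$ and $m$. Subtract $m^{-2}$, take the positive part, and round all data to inverse polynomial precision. The new function has $O(\rho\log m)$ pieces, vanishes near zero, and differs from $\Phi_e$ by $O(\Phi_e/\rho+m^{-2})$ on this range.

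Computed minimizers always refer to these functions. Convexity and Property 2.1(a) hold for them exactly. The other estimates acquire polynomially small errors. We omit these errors, since our potentials and energies are at most polylogarithmic and our error margins are at least inverse polylogarithmic.

A subproblem on $m'$ arcs is now the dual of a minimum cost flow problem with polynomially bounded integer data. Such a problem can be solved exactly in almost linear time [5]. The least optimal potential follows from one shortest path computation with negative lengths, which takes nearly linear time [4]. The total time is $m'\rho\, m^{o(1)}$.

### 2.4. Equilibrium potentials

Fix a constant height $H\ge2$. For $B\subseteq V$, let $u(B,\omega)$ be the least minimizer of $S(u)+\langle\omega,u\rangle$ subject to $0\le u\le H$ and $u=H$ on $B$. It exists by Property 2.1(a). Let $\operatorname{cap}(B,\omega)$ be the minimum value.

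**Lemma 2.2.** *Let $u=u(B,\omega)$ and suppose $\operatorname{cap}(B,\omega)\le\Gamma$, where $\Gamma\ge1$.*

(a) *The function $u$ increases with $B$ and decreases with $\omega$.*

(b) *We have $S(u\wedge h)\le Ch\Gamma$ for $0<h\le1$, and $\omega(\operatorname{supp}u)\le C\Gamma$.*

(c) *There is a* sink measure *$0\le\mu\le\omega$, equal to $\omega$ on $\operatorname{supp}u$, such that $u$ minimizes $S(\phi;\operatorname{supp}u)+\langle\mu,\phi\rangle$ over all real $\phi$ equal to $H$ on $B$.*

(d) *If $\omega\ge\theta\deg$, the potentials of $N$ such sets can be found from subproblems of total size $O(m+N\Gamma\theta^{-1}\log m)$.*

*Proof.* (a) Let $u'$ belong to $B'\supseteq B$ and $\omega'\le\omega$. Replacing $(u,u')$ by $(u\wedge u',u\vee u')$ does not increase the sum of the two objectives. So $u\wedge u'$ is a minimizer, and $u\le u'$.

(b) Compare $u$ with $(u-h)^+H/(H-h)$. Since $S(u)\ge S((u-h)^+)+S(u\wedge h)$, we get $S(u\wedge h)+\langle\omega,u\wedge h\rangle\le Ch\Gamma$. For the second claim, divide by $h$ and let $h\to0$.

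(c) The bound $u\le H$ is redundant. Subtract from $\omega$ the multipliers of the bound $u\ge0$. At a node where $u=0$, what remains is the inflow of the optimal dual flow, which is nonnegative. That flow vanishes on arcs with $\nabla_eu=0$.

(d) By (c), it suffices to work with the arcs touching any known superset of the support. Capacity is subadditive. Hence the potential of a union of $k$ of the sets has a support touching $O(k\Gamma/\theta)$ arcs, and by (a) this support contains the individual supports. Solve for the union of all the sets, halve the family, and recurse. ∎

We shall attach leaves, called *terminals*, and grow the sets $B$ out of single terminals. Weights always vanish on terminals. Another terminal enters a support only if its neighbour does. So terminals add at most one to any overlap bound and do not affect (d).

**Lemma 2.3.** *Let $U_x(\omega)$ be $N$ sets depending on $\omega$. Suppose that $\sum_x\omega(U_x(\omega))\le\Gamma N$ whenever $\omega=\omega^0+(N/k)p$ for a probability vector $p$. For $b\ge1$, with $L=\lceil b\ln |V|\rceil$ evaluations of the sets, we can find weights $\omega^1,\dots,\omega^L$ of this form for which the counts $n_t(v)=|\{x:v\in U_x(\omega^t)\}|$ satisfy the following.*

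(a) *If $b=1$, then $\min_tn_t(v)\le7\Gamma k$ for every $v$.*

(b) *If always $n_t(v)\le b\Gamma k$, then the average of $n_t(v)$ over $t$ is at most $4\Gamma k$.*

*Proof.* Start with $p$ uniform. In round $t$, multiply $p(v)$ by $1+n_t(v)/(b\Gamma k)$ and normalize. Since $\langle p,n_t\rangle\le\Gamma k$, each normalizing factor is at most $1+1/b$. Thus $\sum_t\ln(1+n_t(v)/(b\Gamma k))\le2L/b$, and both claims follow. ∎

Suppose that the sets shrink as $\omega$ grows. Then the pointwise maximum of the weights in (a) gives overlap at most $7\Gamma k$, and it adds only $O(N\log m/k)$ to $\omega^0(V)$.

## 3. Arc sensitivity analysis

In this section we assume a *transfer oracle*, that is, a data structure that approximates $R$ in a regular network to any fixed relative accuracy.

Fix $h\ne0$ and a scale $Z$, and replace $\Phi_e(t)$ by $\Phi_e(ht)/Z$. Write $c_a^*$ for $c_a^*(1)$ in the rescaled network. We are given a set $Q$ of $N$ arcs with $c_a^*\le2$, and we want these numbers with additive error $O(\varepsilon)$.

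Give each $a\in Q$ its own copy $a^+$ of its tail, and write $a^-$ for the original tail. Call the resulting network $G_Q$. The pair $(a^+,a^-)$ is the *tie* $a$, and its members are its *ends*. Ends of different ties count as distinct even if they sit at the same node. A potential *closes* a tie if it is equal at the two ends. By (2.2),
$$c_a^*=\min\{E(\phi):\phi(a^+)=1,\ \phi(a^-)=0,\ \phi\text{ closes all other ties}\}.$$
Let $\phi_a$ be a minimizer with values in $[0,1]$. Then $S(\phi_a)<C_1:=3(1+\Lambda)$.

### 3.1. Cells

**Lemma 3.1.** *Let $\sigma<1$ be at least inverse polylogarithmic, and let $\Gamma=(\sigma^{-1}\log m)^C$. In time $\rho m^{1+o(1)}$ we can compute a set $U_x$ for each end $x$, with the following properties.*

(a) *The sets have overlap at most $\Gamma$. Each contains at most $\Gamma$ ends and touches at most $\Gamma m/N$ arcs.*

(b) *There exist disjoint sets of ends, called* cells, *of which $n_1$ have one element and $n_2$ have two, with $2n_1+n_2\ge(1-\sigma)N$. For each end $x$ of a cell there is a function $0\le w_x\le1$ supported in $U_x$, with $w_x(x)=1$ and $S(w_x)\le\Gamma$, that vanishes at all ends outside the cell.*

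*Proof.* It suffices to prove this with $9\sigma$ in place of $\sigma$. We first construct, for the analysis only, a family of functions with disjoint supports. Start with the constant $1$. An end is *live* if some function of the family equals $1$ there, and *lost* otherwise.

Consider the ties in turn. When the turn of $a$ comes, all current functions close $a$. If its ends are lost, skip it. Otherwise replace the function $u$ that equals $1$ at its ends by
$$u\wedge\frac{(\phi_a-\theta)^+}{b}\qquad\text{and}\qquad u\wedge\frac{(\theta-\phi_a)^+}{b},\qquad\text{where } b=\frac{\sigma}{C\log^2m}.$$

We choose $\theta$ as follows. By symmetry, suppose that at most half of the live ends of $u$ have $\phi_a>1/2$. Count those with $\phi_a\ge1-2jb$ for $j=0,1,\dots$, as long as this threshold exceeds $1/2$. The first count is positive. So at some step the count grows by a factor of at most $1+\sigma/(2\log_2 2N)$. Let $\theta$ be the midpoint of that step. Charge the newly lost ends to the live ends above the step. An end is charged only when the number of live ends of its function is at least halved. Hence at most $\sigma N$ ends are ever lost.

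A split increases the total energy by at most $2S(\phi_a/b)$. Indeed, if both new functions are nonzero on an arc, each vanishes at one endpoint, so both differences are at most $|\nabla\phi_a|/b$. Otherwise only one function contributes, with a difference of at most $|\nabla u|\vee(|\nabla\phi_a|/b)$.

We finish with at least $(1-\sigma)N$ functions, each having a live end. There are only $2N$ ends. So the numbers of functions with one and with two live ends satisfy $2n_1+n_2\ge(1-3\sigma)N$.

To compute the sets, attach to each end $x$ a terminal by an arc of energy $\Gamma't^2$, where $\Gamma'$ is a large power of $\sigma^{-1}\log m$. Let $y_x$ be the equilibrium potential of this terminal with $H=2$. Let $U_x$ be its support in $G_Q$. The capacity is always $O(\Gamma')$. Start from the weight $N\deg(v)/m$ plus the number of ends at $v$. Lemmas 2.2 and 2.3(a) give weights with $\omega(V)=O(N)$ for which (a) holds.

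Now discard the functions of the family whose support contains a lost end or has weight above $C/\sigma$. Discard also those with energy above $Cb^{-\Lambda}/\sigma$. At most $3\sigma N$ functions are discarded.

Let $x$ be a live end of a remaining function $u$. Testing with $2u$ bounds the capacity of its terminal by $Cb^{-\Lambda}/\sigma<\Gamma'$, so $y_x(x)\ge1$. Take $w_x=u\wedge y_x$. ∎

### 3.2. Isolated ties

A function *isolates* an end if it equals $1$ there and $0$ at all other ends.

**Lemma 3.2.** *Let $I\subseteq Q$. Suppose that every $b\in I$ has an end isolated by a function $w_b$, and that the energies of these functions and the overlap of their supports are polylogarithmic. Then polylogarithmically many transfer oracles give all $c_a^*$, $a\in I$, with additive error $O(\varepsilon)$, with high probability.*

*Proof.* Fix $a\in I$, and let $f$ be a circulation with $f_a-\sum D_e(f_e)=c_a^*$. Then $\sum D_e(f_e)\le f_a\le c_a^*(2)\le C$.

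Let $d_b$ be the cost of $f$ on the arcs touching $\operatorname{supp}w_b$. Flow conservation and Fenchel's inequality give, for $0<\tau\le1$,
$$|f_b|=\Big|\sum_ef_e\nabla_ew_b\Big|\le d_b/\tau+\Lambda\tau^\alpha S(w_b).$$
Take $\tau=(d_b/C)^{1/(1+\alpha)}$ and put $P=1+1/\alpha$. Since $\sum_bd_b$ is polylogarithmic, so is $\sum_{b\in I}|f_b|^P$.

Partition $I$ at random into polylogarithmically many classes. For each class, build an oracle for the network in which the ties of the class become arcs of cost $|y|^P$ and all other ties are contracted.

In the network of the class of $a$, let $c'$ be the least energy, excluding the new arc of $a$, of a potential with $\phi(a^+)-\phi(a^-)=1$. Clearly $c'\le c_a^*$. Fenchel's inequality with $f$ gives $c'\ge c_a^*-\sum|f_b|^P$, where $b$ runs over the other ties of the class. With enough classes, this sum is at most $\varepsilon$ with probability at least $1/2$.

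Finally, $c'$ differs by a known constant from $\max_F(F-R(a^+,a^-;F))$. The maximum is attained at some $F\le C$, so a constant number of queries determines it within $\varepsilon$. Repeat $O(\log m)$ times and take the largest estimate. ∎

### 3.3. Ties in series

Let $U$ be a set of nodes, some of which are pinned to prescribed values $p$. Given values $z$ outside $U$, let $g(p,z)$ be the least $E$-energy of the arcs touching $U$. All values lie in $[0,1]$. Put
$$d(p)=g(p,\mathbf 0)-g(p,\mathbf 1),\qquad c(p)=\min_z\,[g(p,z)+E_0(z)].$$
Here $E_0$ is any function of $z$ alone. It may include constraints on $z$.

**Lemma 3.3.** *If $p\le p'$, then*
$$g(p',\mathbf 1)-g(p,\mathbf 1)\le c(p')-c(p)\le g(p',\mathbf 0)-g(p,\mathbf 0).$$
*The two bounds differ by $d(p')-d(p)$. If some $0\le w\le1$ supported in $U$ equals $1$ on all pinned nodes, then $|d(p)|\le S(w)$ for every $p$.*

*Proof.* Let $z\le z'$, and apply Property 2.1(a) to minimizers for $(p',z)$ and $(p,z')$. This gives
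$$g(p,z)+g(p',z')\le g(p',z)+g(p,z').$$
Thus $g(p',z)-g(p,z)$ decreases with $z$. This proves the bounds and shows that $d$ is increasing. Finally, $d(\mathbf 1)\le E(w)$ and $d(\mathbf 0)\ge-E(1-w)$. ∎

Along a long increasing sequence of pins, many terms must therefore have nearly equal $d$. The differences between their global optima can be computed inside $U$.

### 3.4. The reduction

Let $\Gamma_0$ be the bound in Lemma 3.1 for $\sigma=1/100$. Put
$$\varepsilon_1=\varepsilon/\log m,\qquad r=\lceil C\Gamma_0/\varepsilon_1\rceil,\qquad r'=100r+1,\qquad\sigma=1/(20r').$$
Let $\Gamma\ge\Gamma_0$ be the bound for this $\sigma$, and put $\xi=\varepsilon_1\sigma/\Gamma$. We work in rounds. Each round removes some ties from $Q$ and contracts them.

*Step (i).* Apply Lemma 3.1 to $Q$. Call $x$ *isolable* if it is isolated by a function supported in $U_x$ with energy at most $\Gamma+\Lambda\xi^{-\Lambda}C_1$. If at least $\sigma N$ ends are isolable, evaluate their ties by Lemma 3.2, remove them, and end the round.

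*Step (ii).* Say that $x$ is *linked* to another end $x'\in U_x$ if every $\chi$ with $\chi(x)-\chi(x')=\xi$ has $S(\chi;U_x)>C_1$. Two ends are *partners* if each is linked to the other and to nothing else. Compute all partners.

An end $x$ of a cell is not linked to any end outside the cell, as $\xi w_x$ shows. Suppose that $x$ is not isolable. Then its cell has a second end $x'$, which lies in $U_x$. Moreover, $x$ is linked to $x'$, since otherwise $w_x\wedge((\chi-\chi(x'))^+/\xi)$ would make $x$ isolable for some $\chi$. Hence there are at least $(1-4\sigma)N$ pairs of partners.

Ties and partner pairs form disjoint cycles and at most $4\sigma N$ paths. Each $\phi_a$ changes by less than $\xi$ between partners, so every cycle has at least $1/\xi$ ties. We can therefore select disjoint *runs* of $r'$ consecutive ties that contain at least $3N/4$ ties in all.

*Step (iii).* Let $T$ consist of the ties in positions $0,r,\dots,100r$ of each run. A *window* consists of the ends lying between two consecutive such ties. It contains both ends of $r-1$ interior ties, and two extreme ends that belong to $T$. Apply Lemma 3.1 to $T$ with $\sigma=1/100$.

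Suppose that an extreme end $x$ lies in a cell. The function $w_x$ changes by at most $\xi\Gamma_0$ between partners, so it is at least $1/2$ on the whole window. The cell therefore consists of the two extreme ends. Only two ends of each run lie outside its windows, so Lemma 3.1(b) shows that at least 95% of the windows arise in this way.

For such a window, let $U$ be $U_x$ without the other ends of $T$. The function $w=1\wedge2w_x$ is supported in $U$, equals $1$ on the window, and has energy at most $C\Gamma_0$. We find all windows admitting such a function, with one subproblem each.

*Step (iv).* Take such a window, and consider its interior ties $a$ whose end $a^+$ comes first. The other orientation is treated separately, in reverse order. Let $p_a$ pin the ends of the window up to $a^+$ to $1$, and the remaining ones to $0$. These pins increase along the window.

Let $c(p_a)$ be the least total energy with these pins and with all ties except $a$ closed. The resulting constraints outside $U$ do not depend on $a$, so Lemma 3.3 applies. Also, $\phi_a$ is within $r\xi$ of $p_a$ on the window. Stretching and truncating it gives
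$$c_a^*\le c(p_a)\le c_a^*+Cr\xi.$$

Compute $g(p_a,\mathbf 0)$ and $g(p_a,\mathbf 1)$. Group the ties by the interval of length $\varepsilon_1$ that contains $d(p_a)$. By the choice of $r$, the two orientations give at most $r/2-1$ groups. Within a group,
$$c_a^*-c_b^*=g(p_a,\mathbf 0)-g(p_b,\mathbf 0)+O(\varepsilon_1).$$
Keep the tie of each group that already represents the most ties. Let it represent the others, record the differences, and remove the others. This removes at least $N/4$ ties.

We have obtained the following reduction.

**Theorem 3.4.** *Let the network be regular, let $\varepsilon>0$ be fixed, and let $m^{-C}\le|h|\le m^C$. With high probability, all $c_a^*(h)$ can be approximated within a factor $1\pm\varepsilon$ using $\rho m^{1+o(1)}$ operations and queries to polylogarithmically many transfer oracles on regular networks with $O(m)$ arcs.*

*Proof.* Each round removes at least $\sigma N/2$ ties, so there are polylogarithmically many rounds. By Lemma 3.1(a), the subproblems of a round have total size $m\log^{O(1)}m$.

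Whenever a tie changes representative, the number of ties represented with it at least doubles. It therefore accumulates $O(\log m)$ errors of size $O(\varepsilon_1)$, and one error from Lemma 3.2. The total is $O(\varepsilon)$.

A bridge has $c_a^*(h)=0$. For every other arc, $c_a^*(h)$ lies between $m^{-C}$ and $m^C$. Start with $Z=m^C$. Accept all estimates of at least $Z/2$, halve $Z$, and repeat with the remaining arcs. This takes $O(\log m)$ repetitions and gives relative error $O(\varepsilon)$. ∎

## 4. Algorithm for finding transfer costs

Write $R(s,t)$ for $R(s,t;1)$. We first treat terminals whose mutual transfer costs are bounded.

**Proposition 4.1.** *Fix $\varepsilon>0$ and $\Delta\ge1$. In a regular network, let $X$ be a set of terminals attached by arcs with $\Phi_e(t)\le\Lambda t^2$, and suppose $R\le\Delta$ on $X$. In time $\rho^9m^{1+o(1)}$ we can build a structure that, with high probability, returns every $R(s,t)$ on $X$ with additive error $\varepsilon$ in time $O(\log m)$.*

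The plan is to replace most terminals $s$ by a *twin* $x$ for which $R(s,t)-R(x,t)$ hardly depends on $t$. A small table handles the exceptional $t$. We again work in rounds. Sections 4.1–4.4 describe one round, in which $|X|>\rho^4$ and $N\ge|X|/\rho$ terminals remain to be treated.

An optimal potential for $R(s,t)$ can be truncated to the range between its values at $t$ and $s$. If this range has length $h$, then $E(\phi)\le h$. Testing with $\tau\phi$ gives $\tau h-\Lambda\tau^{1+\alpha}h\le\Delta$. Hence $h\le H$ for a constant $H$, which we take to be at least $3\Delta$. Let $\mathcal K$ be the class of potentials with oscillation at most $H$ and $S\le2(1+\Lambda)H$. It contains optimal potentials for $R$ and for $R_S$, the transfer cost defined by $S$ in place of $E$.

We choose constants in this order: a large $J$; small $\gamma$, $\varepsilon'$, $\gamma'$ and $\theta$; $\eta=\theta^2$; and finally a large $M$ and a small $\zeta\le\theta$. Constants $C$ depend only on $\Lambda$ and $\Delta$. Constants $C_J$ may also depend on $J$.

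### 4.1. Shells

For a terminal $x$ and weights $\omega$, define
$$B_1=\{x\},\qquad u_i=u(B_i,\omega),\qquad B_{i+1}=\{u_i>h_i\}\qquad(1\le i\le3J).$$
The capacity of $B_1$ is at most $C$. Testing with $H\wedge(Hu_i/h_i)$ shows that the next capacity is at most $Ch_i^{-\Lambda}$ times the previous one. By Lemma 2.2(b), we can choose constants $h_i\le1/J$ successively so that
$$\operatorname{cap}(B_i,\omega)\le C_J,\qquad S(u_i\wedge h_i)\le1/J.\tag{4.1}$$
These bounds persist if the weights decrease from one shell to the next.

The region $U_x(\omega)=\operatorname{supp}u_{3J}$ shrinks as $\omega$ grows. Put $q=\lceil C_J/\zeta\rceil^{3J+1}$ and $k_j=\rho\log^{3j+2}m$. Start from the weights $N\deg(v)/(mk_q)$ and apply Lemma 2.3(a) for $j=q,\dots,0$. We obtain $\omega_0\ge\dots\ge\omega_q$ such that
$$\omega_j(V)\le C_JN\log m/k_j,\qquad\text{the sets }U_x(\omega_j)\text{ have overlap at most }k_j.$$
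The regions for the starting weights are computed by Lemma 2.2(d), one shell at a time. Each touches $O(mk_q/N)$ arcs, and all later computations for $x$ take place inside its region.

Put
$$\ell_j(x)=\max\{u(x)-S(u):0\le u\le H,\ \operatorname{supp}u\subseteq U_x(\omega_j)\}.$$
We now select the shells actually used for $x$. Divide $[0,q]$ into $\lceil C_J/\zeta\rceil$ equal intervals. Choose one on which the monotone sequence $\ell_j(x)$ changes by at most $\zeta$.

For $i=1,\dots,3J$, divide the current interval in the same way. Choose a part on which $\operatorname{cap}(B_i,\omega_j)$ changes by at most $\zeta$, and let $j_i$ be its left endpoint. Set $u_i=u(B_i,\omega_{j_i})$ and $B_{i+1}=\{u_i>h_i\}$. The last interval has the form $[j,j+1]$.

Ignore those $x$ for which $U_x(\omega_q)$ contains more than $\rho^3$ terminals of $X$. By the overlap bound there are $o(N)$ of them. Among the rest, let $Y$ be the set with the most frequent index $j$, so that $|Y|\ge N/(2q)$. For $x\in Y$, write $W_x=U_x(\omega_j)$ and $\ell(x)=\ell_j(x)$. All the $u_i$ are supported in $W_x$.

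### 4.2. Sink measures

Put $\kappa=k_j\log m$, so that $\omega_{j+1}(V)\le|Y|/\kappa$. For $\omega\ge\omega_{j+1}$, the support of $u(B_{3J},\omega)$ lies in $U_x(\omega_{j+1})$. These supports thus have overlap at most $\kappa\log^2m$.

If $\omega(V)\le2|Y|/\kappa$, then $\sum_x\omega(W_x)=o(|Y|)$. Also, $\operatorname{cap}(B_{3J},\omega)\le C_J+H\omega(W_x)$. Lemma 2.3(b), with $b=\log^2m$, therefore gives weights $\omega^1,\dots,\omega^L\ge\omega_{j+1}$, each of total at most $2|Y|/\kappa$. On average over $t$, each node lies in at most $C_J\kappa$ of the supports of
$$y_{x,t}=u(B_{3J},\omega^t),\qquad x\in Y.$$
Discard the pair $(x,t)$ if $\omega^t(W_x)>\zeta$. This discards a fraction $o(1)$ of the pairs.

**Lemma 4.2.** *For a retained pair, let $y=y_{x,t}$ and let $\mu$ be its sink measure.*

(a) *We have $1/2\le\mu(V)\le C_J$.*

(b) *For $0\le\phi\le H$, we have $\phi(x)-S(\phi)-\langle\mu,\phi\rangle\le\ell(x)+\zeta$. If also $\phi=H$ on $B_i$, then $S(\phi)+\langle\mu,\phi\rangle\ge S(u_i)-\zeta$.*

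(c) *We can compute $0\le\mu'\le\mu$ with $(\mu-\mu')(V)\le\eta$ such that, for every $\chi$,*
$$\big\langle\mu',(|\chi-\chi(x)|-\eta)^+\big\rangle\le\Psi(\chi):=M\,S(\chi;W_x)+\eta\,S(\chi;\operatorname{supp}y).$$

*Proof.* (a) The function $y$ vanishes at some terminal, so $S(y)\ge H-\Delta$. Use the test functions $H$ and $2y-H$ in Lemma 2.2(c).

(b) Lemma 2.2(c), applied to $\phi\vee y$, and Property 2.1(a) give
$$S(\phi)+\langle\mu,\phi\rangle\ge S(\phi\wedge y)+\langle\omega^t,\phi\wedge y\rangle.$$
The function $\phi\wedge y$ is supported in $U_x(\omega_{j+1})$ and agrees with $\phi$ on $B_{3J}$. Both claims follow from the choice of the intervals.

(c) Let $z$ minimize $\Psi(z)+\langle\mu,z\rangle$ subject to $0\le z\le\eta$ and $z(x)=\eta$. Let $\mu'$ be its sink measure. Comparing $z$ with $z\wedge(\eta-|\chi-\chi(x)|)$ gives the required inequality.

Put $g=1-z/\eta$. Since $\mu'=\mu$ where $z>0$, it remains to prove $\langle\mu,g\rangle\le\eta$. Comparison with the constant $\eta$ gives $\Psi(z)\le C_J\eta$. Hence
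$$g(x)=0,\qquad S(g;W_x)\le C'/M,\qquad S(g;\operatorname{supp}y)\le C',$$
where $C'$ does not depend on $M$ or $\zeta$. Call a quantity *negligible* if it tends to zero as $M\to\infty$.

Let $g_e$ be the value of $g$ at the tail of $e$. We show by induction that
$$\sum_eg_eS_e(u_i)+\langle\omega_{j_i},gu_i\rangle\tag{4.2}$$
is negligible. We use convexity and the identity $\nabla_e(gu)=g_e\nabla_eu+u(\text{head of }e)\nabla_eg$.

Let $o_1=H1_{\{x\}}$ and $o_i=H\wedge(Hu_{i-1}/h_{i-1})$. Then $go_1=0$. For $i>1$, the induction hypothesis makes $S(go_i)$ and $\langle\omega_{j_i},go_i\rangle$ negligible. The function $(1-g)u_i+go_i$ is admissible in the problem defining $u_i$. By Property 2.1(c), its objective is at most that of $u_i$, minus (4.2), plus a negligible term. This completes the induction.

In particular, $S(gu)$ is negligible for $u=u_{3J}$. The function $g'=g-gu/H$ vanishes on $B_{3J}$. Test with $u-\tau g'$ in Lemma 2.2(c). On the arcs not touching $W_x$, this function is $-\tau g$. We obtain
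$$S(u)-\zeta\le S(u)+C'\Lambda\tau^{1+\alpha}+\langle\mu,u\rangle-\tau\langle\mu,g'\rangle+\text{negligible}.$$
Here $\langle\mu,u\rangle\le H\zeta$ and $\langle\mu,g-g'\rangle\le\zeta$. Choose first $\tau$, and then $M$ and $\zeta$, to get $\langle\mu,g\rangle\le\eta$. ∎

Average $\mu'$ over $t$, counting discarded pairs as zero, to obtain $\nu_x^0$. Let $\bar\omega$ be the average of the $\omega^t$. Let $\nu_x\le\bar\omega$ be the restriction of $\nu_x^0$ to the nodes $v$ satisfying
$$\sum_{x\in Y}\nu_x^0(v)\ge\theta\kappa\,\bar\omega(v).\tag{4.3}$$
The restriction removes a total mass of at most $2\theta|Y|$.

The *loss* of $x$ is its fraction of discarded pairs, plus the mass lost in passing from the average of the retained $\mu$ to $\nu_x$. The mean loss is at most $4\theta$. Call $x$ *covered* if its loss is at most $\sqrt\theta$. All but $4\sqrt\theta|Y|$ terminals are covered.

Let $x$ be covered. Averaging over $t$ shows that $1/4\le\nu_x(V)\le C_J$ and $\nu_x(W_x)\le\zeta$. It also shows that Lemma 4.2(b) holds with $\nu_x$ in place of $\mu$ and $C_J\sqrt\theta$ in place of $\zeta$.

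Since $k_j=o(\kappa)$, summing Lemma 4.2(c) gives
$$\sum_{x\in Y}\big\langle\nu_x,(|\chi-\chi(x)|-\eta)^+\big\rangle\le C_J\eta\kappa\,S(\chi).\tag{4.4}$$

### 4.3. Twins

Put $Z_r(x)=B_{rJ+1}$ for $r=0,1,2,3$. We write $\varepsilon_J$ for quantities that tend to zero as $J\to\infty$.

**Lemma 4.3.** *Let $x$ be covered and $r\in\{0,1,2\}$. Let $\chi\in\mathcal K$ satisfy $|\chi|\le H$ and $\langle\nu_x,|\chi|\rangle\le1/J$. There are functions $\chi_{\rm in}$ and $\chi_{\rm out}$, both lying pointwise between $0$ and $\chi$, such that:*

(a) *$\operatorname{supp}\chi_{\rm in}\subseteq Z_{r+1}(x)$ and $|\chi-\chi_{\rm in}-\chi_{\rm out}|\le1/J$;*

(b) *$\chi_{\rm out}=0$ on $Z_r(x)$ and $S(\chi_{\rm out};Z_r(x))\le\varepsilon_J$;*

(c) *$E(\chi_{\rm in})+E(\chi_{\rm out})\le E(\chi)+\varepsilon_J$.*

*Proof.* Choose $rJ<i\le(r+1)J$ with $S(\chi;B_{i+1}\setminus B_i)\le C/J$, and put $u=u_i$. Call an arc *inner* if both endpoints lie in $B_i$, *outer* if neither lies in $B_{i+1}$, and *middle* otherwise. By (4.1), the energy of $u$ on the outer arcs is at most $1/J$.

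Let $g$ be $\chi^+$ or $\chi^-$, and put $w=(g-u)^+$. We show that $w$ has energy at most $\varepsilon_J$ on the middle arcs. Put $\tau=J^{-1/2}$ and $b_e=S_e(u)-S_e(u\vee g)$.

Lemma 4.2(b) gives $S(u+\tau w)\ge S(u)-2/J$. In passing from $u$ to $u+\tau w$, the inner arcs do not change. The outer arcs gain at most $C/J+C\tau^{1+\alpha}$ in total. By convexity, a middle arc gains at most $-\tau b_e$. Hence $\sum_{\rm middle}b_e\le\varepsilon_J$.

Let a middle arc have endpoints $v,v'$ with $d_0=u(v)-u(v')\ge0$. Put $d=w(v')-w(v)$. Then $u\vee g$ has difference $d_0-d$ on the arc, and
$$-|\nabla g|\le d\le d_0+|\nabla g|.$$
If the arc does not touch $B_{i+1}\setminus B_i$, then $v\in B_i$ and $0\le d\le d_0$. Whenever $0\le d\le d_0$, superadditivity gives $S_e(w)\le b_e$.

If $d<0$, then $S_e(w)\le S_e(g)$ and $b_e\ge-S_e(g)$. If $d>d_0$, then $b_e\ge S_e(u)-S_e(g)$. In both cases $S_e(w)\le C(b_e+2S_e(g))$. Summing proves the claim.

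Now put
$$\chi_{\rm out}=\operatorname{sgn}(\chi)\,(|\chi|-u)^+,\qquad\chi_{\rm in}=\operatorname{sgn}(\chi)\,\big((|\chi|\wedge u)-h_i\big)^+.$$
Parts (a) and (b) follow at once. For (c), note that $\chi_{\rm in}$ has at most the energy of $\chi-\chi_{\rm out}$ on every arc. The function $\chi_{\rm out}$ vanishes on the inner arcs and has small energy on the middle arcs. On an outer arc, $\chi_{\rm in}$ vanishes, and $\nabla\chi_{\rm out}$ is within $|\nabla u|$ of a number between $0$ and $\nabla\chi$. Apply Property 2.1(c). ∎

For covered $s$ and $x$, define
$$d(s,x)=\sup_{\chi\in\mathcal K}\mathbb E\,|\chi(v)-\chi(v')|,$$
where $v$ and $v'$ are drawn independently, in proportion to $\nu_s$ and $\nu_x$. This function satisfies the triangle inequality. For each $\chi\in\mathcal K$, a suitable value $c=\chi(v')$ gives
$$\langle\nu_s+\nu_x,|\chi-c|\rangle\le C_J\,d(s,x).\tag{4.5}$$
Choose $\gamma$ with $C_J\gamma\le1/J$. Call $s$ and $x$ *twins* if $d(s,x)\le\gamma$. Put
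$$\operatorname{loc}(x)=\max\{u(x)-E(u):0\le u\le H,\ \operatorname{supp}u\subseteq Z_1(x)\}.$$

**Lemma 4.4.** *Let $s$ and $x$ be twins, and let $t\in X$. If $t\notin Z_2(s)\cup Z_2(x)$, then*
$$|R(s,t)-\operatorname{loc}(s)-R(x,t)+\operatorname{loc}(x)|\le\varepsilon_J.$$
*Otherwise, restricting (2.2) to potentials supported in $W_s\cup W_x$ changes $R(s,t)$ by at most $\varepsilon_J$.*

*Proof.* Take an optimal potential for $R(s,t)$ and subtract the constant from (4.5). Lemma 4.3 now applies at both $s$ and $x$, and it continues to apply to the resulting parts.

Suppose first that $t\notin Z_2(s)$. Split at $s$ with $r=0$. The inner part contributes at most $\operatorname{loc}(s)$, so
$$-\chi_{\rm out}(t)-E(\chi_{\rm out})\ge R(s,t)-\operatorname{loc}(s)-\varepsilon_J.$$

If also $t\notin Z_2(x)$, split $\chi_{\rm out}$ at $x$ with $r=1$ and keep the outer part. Add the maximizer for $\operatorname{loc}(x)$. By Lemma 4.3(b), the energies add up to within $\varepsilon_J$. This proves one inequality, and the other follows by symmetry.

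If instead $t\in Z_2(x)$, take the inner part of $\chi_{\rm out}$ at $x$ with $r=2$. Take the outer part of the result at $s$ with $r=1$, and add the maximizer for $\operatorname{loc}(s)$. This potential is nearly optimal and is supported in $W_s\cup W_x$.

Finally, if $t\in Z_2(s)$, use the inner part of the original potential at $s$ with $r=2$. ∎

The same argument for the energy $E(-\,\cdot\,)$ treats $R(t,s)$.

### 4.4. Finding twins

Put each element of $Y$ into a sample $T$ independently with probability $1/\rho$. By Chernoff's bound, with high probability $|T|\le2|Y|/\rho$, the two overlap bounds behind (4.4) hold within $T$ with an extra factor $2/\rho$, and the sum in (4.3) retains at least a fraction $1/(2\rho)$ of its value. We assume this from now on.

Let $s$ be covered and let $Q$ be $Y$ or $T$. Draw $v$ in proportion to $\nu_s$, and then draw $a\in Q$ in proportion to $\nu_a(v)$. Let $P_s^Q$ be the law of $a$. Put $\rho_Y=1$ and $\rho_T=\rho$. By (4.3) and (4.4),
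$$\Pr[v,a]\le\frac{8\rho_Q\,\nu_a(v)}{\theta\kappa},\qquad\mathbb E\,|\chi(v)-\chi(a)|\le C_J\theta\,(1+S(\chi)).\tag{4.6}$$

**Lemma 4.5.** *Let $s$ be a uniformly random covered terminal, and draw $a$ from $P_s^Y$. For fixed $\gamma'>0$, the probability that $a$ is uncovered or that $d(s,a)>\gamma'$ tends to zero with $\theta$.*

*Proof.* Write $P_s=P_s^Y$. The measure $\nu_s(V)P_s(a)$ on $Y\times Y$ is symmetric. Normalize it to a probability. Its marginal is within a factor $C_J$ of uniform on the covered terminals, and gives mass at most $C_J\sqrt\theta$ to the others. It suffices to prove the lemma for this measure.

We use the smoothed energy $\hat S_e(t)=\int_0^{|t|}S_e(r)\,dr/r$, formed from the original costs. It satisfies $S_e(t/2)\le\hat S_e(t)\le S_e(t)$. For small $\tau$,
$$\hat S(\phi+\tau\chi)+\hat S(\phi-\tau\chi)-2\hat S(\phi)\le C\tau^{1+\alpha/2}\,(S(\phi)+S(\chi)).\tag{4.7}$$
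To see this, consider an arc with $|\nabla\phi|=b$ and $|\nabla\chi|=b'$. Its contribution is at most $\tau b'$ times the change of $\hat S_e'$ between $b-\tau b'$ and $b+\tau b'$. By Property 2.1(b), this change is at most $C\sqrt\tau\,S_e(b)/b$ if $b\ge\sqrt\tau\,b'$, and at most $C\tau^{\alpha/2}S_e(b')/b'$ otherwise. Finally, $b'S_e(b)/b\le S_e(b)+S_e(b')$.

Fix a terminal $z$. For covered $s$, let $\beta(s)$ be the maximum of $\langle P_s,\phi\rangle-\hat S(\phi)$ subject to $\phi(z)=0$. The argument defining $H$ gives a maximizer $\phi_s$ whose oscillation and energy are at most $C$. Put
$$d_0(s,a)=\sup_{\chi\in\mathcal K}\langle P_a-P_s,\chi\rangle.$$
Normalize $\chi(z)=0$. Test $\beta(a)$ with $\phi_s+\tau\chi$, and $\beta(s)$ with $\phi_s-\tau\chi$. By (4.7),
$$\beta(a)-\beta(s)\ge\langle P_a-P_s,\phi_s\rangle+\tau d_0(s,a)-C\tau^{1+\alpha/2}.\tag{4.8}$$

For each covered $s$ and each $\chi$ with $S(\chi)\le C$, (4.4) and (4.6) give
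$$\sum_{a\text{ covered}}P_s(a)\,|\langle P_a,\chi\rangle-\chi(a)|\le C_J\theta.\tag{4.9}$$
Integrate (4.8) over the covered pairs. The left side vanishes by symmetry. By (4.9), the first term on the right contributes at most $C_J\sqrt\theta$ in absolute value. The integral of $d_0$ is therefore at most $C\tau^{\alpha/2}+C_J\sqrt\theta/\tau$, which tends to zero for a suitable $\tau$.

By (4.6) and (4.9), for every $\chi\in\mathcal K$ and $v$ drawn in proportion to $\nu_s$,
$$\mathbb E\,|\chi(v)-\langle P_s,\chi\rangle|\le C_J\theta+\sum_{a\text{ covered}}P_s(a)\,d_0(s,a)+H\,P_s(\text{uncovered}).$$
Call the right side $e(s)$. Its integral tends to zero, and $d(s,a)\le e(s)+d_0(s,a)+e(a)$. ∎

Twins can be recognized from transfer costs within the sample. Put
$$\Theta(s,x)=\mathbb E\,\big(R_S(a,b)-\ell(a)-\ell(b)\big)^+,$$
where $a$ and $b$ are drawn independently from $P_s^T$ and $P_x^T$.

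**Lemma 4.6.** *For covered terminals $s,x,a,b$:*

(a) *$d(s,x)\le C\,\Theta(s,x)^{\alpha/(1+\alpha)}+C_J\theta+o(1)$;*

(b) *$R_S(a,b)-\ell(a)-\ell(b)\le C_J\,(d(a,b)+\sqrt\theta)$.*

*Proof.* (a) Fix $\chi\in\mathcal K$, draw $a$ and $b$ as above, and let $u_a$ and $u_b$ attain $\ell(a)$ and $\ell(b)$. By (4.6), any fixed node lies in $W_a$ with probability at most $C_Jk_j/(\theta\kappa)=o(1)$. The same holds for $W_b$.

Hence, with probability $1-o(1)$, we have $a\notin W_b$ and $b\notin W_a$, and the energies $S(\chi;W_a\cup W_b)$ and $S(u_a;W_b)$ are $o(1)$. Testing with $u_a-u_b\pm\tau\chi$ then gives
$$R_S(a,b)\ge\ell(a)+\ell(b)+\tau|\chi(a)-\chi(b)|-C\tau^{1+\alpha}-o(1).$$
Take expectations, optimize $\tau$, and use (4.6).

(b) Let $\chi$ be optimal for $R_S(a,b)$, and take $c$ from (4.5). Apply Lemma 4.2(b) to $(\chi-c)^+$ at $a$ and to $(c-\chi)^+$ at $b$. The energies of these two functions sum to at most $S(\chi)$. ∎

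The round ends with the following steps.

(i) Recursively build a structure for $R_S$ on $T$ with error $\varepsilon'$.

(ii) For each covered $s$, draw an *anchor* from $P_s^T$. Group the terminals by anchor, and choose a uniformly random representative in each group.

(iii) For each $s$ with representative $x$, estimate $\Theta(s,x)$ within $2\varepsilon'$ from $O(\log m)$ samples. Accept $s$ if the estimate is at most $3\varepsilon'$.

(iv) Set the representatives aside. Eliminate every other accepted terminal, and store the local values and the exceptional transfer costs of Lemma 4.4, in both directions.

By Lemma 4.6(a) and the choice of $\varepsilon'$ and $\theta$, every accepted terminal is a twin of its representative with high probability.

Call $s$ *good* if its anchor, and all but a fraction $\gamma'$ of $P_s^T$, are covered and within $d$-distance $\gamma'$ of $s$. We have $P_s^T(a)\le2\rho\,1_{a\in T}P_s^Y(a)$. So by Lemma 4.5, the expected fraction of terminals that are not good tends to zero with $\theta$. The same is true of the expected fraction whose representative is not good.

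If both $s$ and $x$ are good, the triangle inequality and Lemma 4.6(b) give
$$\Theta(s,x)\le C_J(4\gamma'+\sqrt\theta)+2\gamma'\Delta\le\varepsilon',$$
and $s$ is accepted. Thus, with probability at least $1/2$, a round disposes of at least $|Y|/2\ge N/(4q)$ terminals.

### 4.5. The algorithm

*Proof of Proposition 4.1.* If $|X|\le\rho^4$, solve all pairs directly. Otherwise perform rounds until at most $|X|/\rho$ terminals remain. With high probability this takes $O(\log m)$ rounds. The remaining terminals and the representatives form a set $X'$ with $|X'|\le|X|/\sqrt\rho$. Recurse on $X'$.

By Lemma 4.4, applied at each of its two terminals, a query is either answered from a table or reduced to one query on $X'$. The additional error is $\varepsilon_J$. Choose $J$ so that this is at most $\varepsilon/2$, and ask for error $\varepsilon/2$ on $X'$.

In one round, each terminal requires $\rho^3\log^{O(1)}m$ subproblems, each with $O(mk_q/N)$ arcs. Each call makes $O(\log m)$ recursive calls, on sets smaller by a factor of at least $\sqrt\rho$. The depth is $O(1/\delta)$. Hence all accuracies remain constants, and there are polylogarithmically many calls. The direct solutions, which take time $\rho^9m^{1+o(1)}$, dominate. ∎

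**Theorem 4.7.** *Fix $\varepsilon>0$. For a regular network, in time $\rho^9m^{1+o(1)}$ we can build a structure that, with high probability, approximates every $R(s,t;F)$ with $m^{-C}\le F\le m^C$ within a factor $1\pm\varepsilon$ in time $O(\log^3m)$.*

*Proof.* By (2.1) and convexity, it suffices to treat powers $F$ of $1+\varepsilon$. For each such $F$ and each of the $O(\log m)$ relevant powers $Z$ of two, replace $\Phi_e(t)$ by $\Phi_e(Zt/F)/Z$. Then $R(s,t)$ is the required cost divided by $Z$.

Add a node $z$, joined to every node by an arc of energy $\lambda t^2$. Let $R_\lambda\le R$ be the new transfer costs. Take a large constant $\Delta$. Start with $\lambda=1$ and all nodes active.

Attach a terminal to $z$ and to each active node, by an arc of energy $t^2$. This adds a known constant to the costs. Apply Proposition 4.1. Deactivate the nodes $v$ whose estimate of $R_\lambda(v,z)$ exceeds $\Delta$, halve $\lambda$, and repeat.

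Halving $\lambda$ multiplies transfer costs by at most a constant. By (2.1), reversing and adding flows also costs only a constant factor. So the costs between terminals stay bounded, as the proposition requires. Since $R_\lambda(v,z)\ge1/(4\lambda n)$, there are $O(\log m)$ repetitions.

Suppose $1\le R(s,t)\le2$. Take the last $\lambda$ at which both nodes are active. One of them has transfer cost at least $\Delta-1$ to $z$. Scaling down its optimal potential gives a function $0\le y\le1$ that equals $1$ there, vanishes at $z$, and has energy $O(\Delta^{-\alpha})$ in the new network. At the other node $y\ge1/2$, since otherwise $\pm10y$ would show $R(s,t)>2$.

Let $\chi$ be optimal for $R(s,t)$, with values in $[0,H_0]$. The constant $H_0$ does not depend on $\Delta$. The potential $\chi\wedge2H_0y$, extended by zero at $z$, shows that $R_\lambda(s,t)\ge R(s,t)-\varepsilon$ when $\Delta$ is large.

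To answer a query, subtract $\varepsilon$ from each available estimate, multiply by its scale $Z$, and return the maximum. No candidate exceeds the true cost, and one is within a factor $1-O(\varepsilon)$ of it. ∎

We can now state the main result.

**Theorem 4.8.** *Fix $\Lambda\ge2$ and $0<\varepsilon,\delta<1$. Suppose we are given an uncapacitated convex cost flow problem with an optimal flow and potentials satisfying (2.1). A randomized algorithm running in time $O(m^{1+\delta})$ computes, for every arc $a$ that is not a bridge, a convex function $\hat c_a$ with $O(\log m)$ linear pieces. With high probability,*
$$(1-\varepsilon)\,c_a(y)\le\hat c_a(y)\le(1+\varepsilon)\,c_a(y)$$
*for all these arcs and all $m^{-\Lambda}\le|y|\le m^{\Lambda}$. The functions $c_a^*$ are approximated to the same accuracy on the same range.*

*Proof.* Apply Theorems 3.4 and 4.7 for all $h=\pm(1+\varepsilon)^j$ in a sufficiently large polynomial range. This takes time $\rho^9m^{1+o(1)}=O(m^{1+\delta})$. Let $\hat c_a(y)$ be the maximum, over these $h$, of $hy$ minus the estimate of $c_a^*(h)$.

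Scaling circulations shows that $c_a$ inherits the growth inequalities in (2.1). Hence
$$\hat c_a(y)\le(1-\varepsilon)\,c_a\big(y/(1-\varepsilon)\big)\le(1+C\varepsilon)\,c_a(y).$$
Conversely, a subgradient $h$ of $c_a$ at $y$ satisfies $c_a^*(h)\le hy\le c_a(2y)\le Cc_a(y)$. Rounding $h$ toward zero to the grid gives $\hat c_a(y)\ge(1-C\varepsilon)c_a(y)$.

Between grid points, $c_a^*$ changes by a factor $1+O(\varepsilon)$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

## 5. Concluding remarks

For regular uncapacitated networks, Theorem 4.8 estimates the cost of removing any arc or imposing a capacity on it, whenever the forced change of flow lies in the stated range. It also estimates the intervals $\{h:c_a^*(h)\le z\}$ of linear perturbations under which $\bar x$ stays within $z$ of the optimum, when their endpoints lie in that range. For $z=0$, these are the tolerance intervals of [15].

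Dropping superlinear growth would have a strong consequence. In a simple graph with $D_e(y)=|y|$, we have $c_a(1)=3$ if $a$ lies in a triangle, and $c_a(1)\ge4$ otherwise. An extension of the theorem to these costs would multiply two Boolean $n\times n$ matrices in time $O(n^{2+2\delta})$ for every $\delta>0$.

The constants grow very rapidly as $\varepsilon$ and $\delta$ decrease, and we make no claim of practical efficiency. We leave open a polynomial dependence on $1/\varepsilon$, the treatment of capacities already present in the network, and the simultaneous removal of several arcs.
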